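# Offline Constrained Multi-Objective Reinforcement Learning via Scalar Regression: Dimension-Free Guarantees from Non-Adaptive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline constrained multi-objective RL asks for a policy whose vector of $D$ expected costs minimizes a convex Lipschitz preference function over a convex target set. Dual methods choose their scalarizations by looking at the data, so their analyses usually estimate the whole transition kernel or control all scalarizations at once. We show that neither is needed when the logged outcomes are independent given the logged state-action pairs.

Our algorithm, Pessimistic Tree Iteration (PETRI), works on any state space with any finite action set. It uses only a black-box scalar regression whose error bars hold for one target fixed in advance. Suppose these bars grow at most as the inverse square root of the sample size when the sample shrinks. After $K$ iterations, PETRI matches the single-objective pessimistic bound for a $1/O(\log K)$ share of the data, up to a factor $O(\log^2K)$ and an optimization error of order $K^{-1/2}\log^2K$. This overhead is independent of $D$ in the normalized Euclidean norm. Constraints require either an exact-penalty constant or a tolerance supplied by the user.

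For i.i.d. trajectories with single-policy coverage, we obtain dimension-free rates for linear and Hölder-smooth dynamics. The Hölder rate is minimax optimal in the number $N$ of trajectories, up to logarithms. In contrast, solving all scalarizations at once can force an error of order $\min\{1,\sqrt{D/N}\}$ on instances where PETRI has error $\widetilde O(N^{-1/2})$.

## 1 Introduction

A sequential decision usually has many consequences. A dosing policy, for example, affects a long list of side effects in every group of patients. A clinician wants to balance these effects and keep each within limits, using past records only. Wu et al. (2021) formalized this task as the offline constrained multi-objective Markov decision process (CMOMDP). They solved it by Pessimistic Dual Iteration (PEDI), whose error depends only on how well the data cover the optimal policy.

With one objective, the theory of pessimism is modular. Any regression method with valid error bars for Bellman backups gives an offline algorithm (Jin et al., 2021). If each time step has its own data, the bars need to hold for only one fixed regression target. The guarantee for PEDI asks for much more, namely error bars on the transition density itself. Wu et al. (2021, Remark 2) suggest substituting other approximate planners, provided they stay accurate and pessimistic at every iteration. Three obstacles stand in the way.

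(i) On a large state space, the transition kernel may be impossible to learn even when every fixed backup is easy. This already happens when the next state has an arbitrary law that ignores the current state and action.

(ii) The dual variables depend on the data, so later regression targets are not fixed. A union bound over dual variables costs a power of $D$. Using fresh data in each of $K$ iterations gives a bound of order $K^{-1/2}+\sqrt{K/N}$, which is at best $N^{-1/4}$.

(iii) The dual gradients must also be estimated by regression. They are biased, and their accuracy depends on the unknown coverage of the policies being evaluated.

This leads to the question we study:

*Does the scalar regression that suffices for one objective also suffice for arbitrarily many objectives and constraints, at essentially the same accuracy?*

We show that it does for non-adaptive data. Our contributions are the following.

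(i) We design a dual method, organized on a binary tree, whose iterates move slowly. Within a dyadic block containing a fraction $p$ of the iterations, the dual variable moves by $\widetilde O(\sqrt p)$. This offsets the factor $1/\sqrt p$ lost by giving that block only a fraction $p$ of the data.

(ii) For any convex Lipschitz objective, we bound the error by an optimization error plus the regression uncertainty along the comparator's trajectories (Theorem 1). In the normalized Euclidean norm, the reduction introduces no dependence on the numbers of objectives, states or actions. In the maximum norm, its dependence on $D$ is logarithmic.

(iii) We drop the requirements that the preference be monotone and the target be a lower set. Given a tolerance at least as large as the comparator's error bound, no Slater-type condition is needed either (Corollary 1).

(iv) We derive rates for linear and Hölder-smooth dynamics under single-policy coverage (Theorem 2). We prove that methods accurate for all dual variables cannot be dimension-free (Theorem 3). The uncertainty term of the reduction and the Hölder exponent are tight in the senses of Theorem 4.

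Unlike the result of Wu et al. (2021), ours does not cover adaptively collected data. From each trajectory we keep only one transition, and we do not claim optimal horizon dependence in the applications.

### 1.1 Related works

**Offline constrained RL.** The closest work is Wu et al. (2021), from which we take the problem and the combination of conjugate duality with pessimism. Le et al. (2019) combine dual updates with fitted value iteration under all-policy coverage. Chen et al. (2022) treat tabular models, and Hong and Tewari (2024) treat linear MDPs with linear costs. Hong et al. (2024) and Ko et al. (2025) use realizable function classes. These analyses rely on the size of a model or of the function classes involved, whereas ours needs no class of value functions. Some of their coverage conditions can be weaker than a bound on pointwise uncertainty, so our result does not subsume them.

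**Multi-objective RL.** In online tabular problems, Yu et al. (2021) pay a factor $\min\{D,|\mathcal S|\}$ in sample size. Miryoosefi and Jin (2022) reduce constrained RL to learning all scalarizations. For tabular models with a simulator, Wang (2026) shows by chaining that learning all linear preferences costs only a logarithm of $D$. Theorem 3 shows that this route fails on general state and action spaces. Its packing construction follows Feldman (2016). Amir et al. (2021) show that full-batch gradient descent can overfit in stochastic convex optimization, which is the analogue of obstacle (ii).

**Techniques.** Estimating differences of value functions comes from variance-reduced value iteration (Sidford et al., 2018). Multiscale estimators appear in Giles (2008), and are used for slowly moving iterates by Asi et al. (2021) and Carmon et al. (2024). Our dual method is related to adding the iterates of online learners at several time scales (Cutkosky, 2019; Zhang et al., 2023). The halting action is in the spirit of Kidambi et al. (2020). The new ingredient is a rescaling step that forces slow movement in a nonsmooth dual problem while keeping the effect of gradient errors linear.

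### 1.2 Notations

For $\boldsymbol x,\boldsymbol y\in\mathbb R^D$ we use the normalized inner product and norms
$$\langle \boldsymbol x,\boldsymbol y\rangle=\frac1D\sum_i x_iy_i,\qquad \|\boldsymbol x\|_{(q)}=\Big(\frac1D\sum_i|x_i|^q\Big)^{1/q}.$$
Fix $q\in[2,\infty)$, write $\|\cdot\|=\|\cdot\|_{(q)}$, and let $\|\cdot\|_*$ be its dual norm. Then $\|\cdot\|_{(1)}\le\|\cdot\|_*$. Gradients refer to $\langle\cdot,\cdot\rangle$.

A function $\psi$ is $L$-smooth if $\|\nabla\psi(\boldsymbol x)-\nabla\psi(\boldsymbol y)\|_*\le L\|\boldsymbol x-\boldsymbol y\|$. The function $\omega(\boldsymbol x)=\|\boldsymbol x\|^2/2$ is $(q-1)$-smooth (Beck, 2017, Chapter 5). All maps are assumed measurable.

## 2 Preliminaries

### 2.1 Constrained multi-objective Markov decision process

The model has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$ and an initial state $\underline s$. At step $h$, the pair $(s_h,a_h)$ generates an *outcome* $(\boldsymbol c_h,s_{h+1})$ from an unknown law, with $\boldsymbol c_h\in[-1,1]^D$. Policies may be randomized and history-dependent. We write $\boldsymbol V^\pi=\mathbb E_\pi\sum_h\boldsymbol c_h$.

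Let $g:\mathbb R^D\to\mathbb R$ be convex and $1$-Lipschitz in $\|\cdot\|$, and let $\mathcal W^*$ be closed and convex. Let $\pi^*$ minimize $g(\boldsymbol V^\pi)$ subject to $\boldsymbol V^\pi\in\mathcal W^*$. With distance measured in $\|\cdot\|$, define
$$\mathrm{SubOpt}(\pi)=g(\boldsymbol V^\pi)-g(\boldsymbol V^{\pi^*}),\qquad \mathrm{Violation}(\pi)=\operatorname{dist}(\boldsymbol V^\pi,\mathcal W^*).$$

Two choices of $q$ matter most.

- The case $q=2$ is the geometry of Wu et al. (2021). In their unnormalized units, errors are multiplied by the scale $\sqrt D$ of the cost vectors, as in their Theorem 1.
- For $q=\max\{2,\log D\}$ we have $\|\boldsymbol x\|\le\|\boldsymbol x\|_\infty\le e\|\boldsymbol x\|$. This covers max-min objectives and $D$ separate budget constraints.

### 2.2 Offline learning

The dataset consists of transitions $(h,s,a,\boldsymbol c,s')$. Its *design* is the list of triples $(h,s,a)$.

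**Assumption 1 (Non-adaptive data).** *Given the design, the outcomes are independent, and each has the law prescribed by the model at its triple.*

For independent trajectories, this is arranged by splitting them into $H$ groups and keeping only step $h$ from group $h$. No coverage is assumed.

For $\boldsymbol\vartheta\in\mathbb R^D$ and bounded $Z:\mathcal S\to\mathbb R$, define the scalar backup
$$\mathbb B_h[\boldsymbol\vartheta,Z](s,a)=\mathbb E\big[\langle\boldsymbol\vartheta,\boldsymbol c_h\rangle+Z(s_{h+1})\mid s_h=s,a_h=a\big].$$
We call $(\boldsymbol\vartheta,Z)$ a *query* if $\|\boldsymbol\vartheta\|_{(1)}+\|Z\|_\infty\le1$. Estimating its backup is an ordinary regression with labels in $[-1,1]$. A *regression oracle* maps a batch $\mathcal B$ of step-$h$ transitions and a query to a function $\mathrm{Reg}_{\mathcal B}[\boldsymbol\vartheta,Z]:\mathcal S\times\mathcal A\to[-1,1]$.

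**Definition 1 (Single-query $\xi$-uncertainty quantifier).** *Let $\Gamma_{\mathcal B}:\mathcal S\times\mathcal A\to[0,\infty)$ and $\zeta_{\mathcal B}\ge0$ be determined by the design, with $\Gamma_{\mathcal B}$ known to the learner. They form a single-query $\xi$-uncertainty quantifier if, for each fixed query, with probability at least $1-\xi$ given the design,*
$$\sup_\pi\ \mathbb E_\pi\Big[\big(|\mathrm{Reg}_{\mathcal B}[\boldsymbol\vartheta,Z]-\mathbb B_h[\boldsymbol\vartheta,Z]|-\Gamma_{\mathcal B}\big)_+(s_h,a_h)\Big]\le\zeta_{\mathcal B}.\tag{1}$$
*If the transitions are independent and all $\Gamma_{\mathcal B},\zeta_{\mathcal B}$ are nonrandom, the probability may instead be unconditional.*

Pointwise error bars correspond to $\zeta_{\mathcal B}=0$. The residual $\zeta_{\mathcal B}$ accommodates misspecification and learners that provide no error bars. The event in (1) may depend on the query, which is the essential difference from a quantifier for the whole kernel.

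If $\|\boldsymbol\vartheta\|_{(1)}+\|Z\|_\infty\le R$, we write $\mathrm{Reg}_{\mathcal B}[\boldsymbol\vartheta,Z;R]=R\cdot\mathrm{Reg}_{\mathcal B}[\boldsymbol\vartheta/R,Z/R]$.

## 3 Pessimistic Tree Iteration (PETRI)

Section 3.1 identifies what the dual method must achieve. Section 3.2 gives the algorithm, and Section 3.3 gives a concrete oracle.

### 3.1 Primal-dual formulation

We first minimize $f(\boldsymbol V^\pi)$ for one convex $1$-Lipschitz function $f$. Corollary 1 recovers the constrained problem.

Given a dual variable $\boldsymbol\theta_k$, we compute a policy $\pi^k$ for the scalar cost $\langle\boldsymbol\theta_k,\boldsymbol c\rangle$, and set
$$\boldsymbol y_k\in\operatorname*{arg\,min}_{\boldsymbol y\in[-H,H]^D}\{f(\boldsymbol y)-\langle\boldsymbol\theta_k,\boldsymbol y\rangle\},\qquad \boldsymbol G_k=\frac{\boldsymbol V^{\pi^k}-\boldsymbol y_k}{H}.\tag{2}$$
For any probability weights $\bar w_k$, convexity and the Lipschitz property give
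$$f\Big(\sum_k\bar w_k\boldsymbol V^{\pi^k}\Big)\le\sum_k\bar w_kf(\boldsymbol y_k)+H\Big\|\sum_k\bar w_k\boldsymbol G_k\Big\|.\tag{3}$$
We therefore seek weights for which the last norm is not much larger than $\sum_k\bar w_k\langle\boldsymbol\theta_k,\boldsymbol G_k\rangle$. The subgradient method achieves this with uniform weights. We use the freedom to choose the weights to make the dual variable move slowly.

### 3.2 General CMOMDPs

**Tree and batches.** Take a complete binary tree of depth $m\ge1$. Its $K=2^m$ leaves are the iterations. A node $v$ of depth $j$ has radius $r_v=2^{-j/2}$. Put
$$\ell=(q-1)(m+1),\qquad \beta=8(m+1)\ell.$$

Choose $n>0$ so that each step has at least $2(m+1)n$ transitions. Without looking at the data, give each node $v$ and step $h$ a planning batch $\mathcal B^{\rm pl}_{v,h}$ and an evaluation batch $\mathcal B^{\rm ev}_{v,h}$. Each has size $\lfloor nr_v^2\rfloor$, and all batches are disjoint. Define
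$$\Gamma_h=\max_v\ r_v\max\{\Gamma_{\mathcal B^{\rm pl}_{v,h}},\Gamma_{\mathcal B^{\rm ev}_{v,h}}\},\qquad \zeta=\max_{v,h}\ r_v\max\{\zeta_{\mathcal B^{\rm pl}_{v,h}},\zeta_{\mathcal B^{\rm ev}_{v,h}}\}.\tag{4}$$

**Halting.** We add an action $\bot$ that ends the episode at zero cost, and set $\Gamma_h(s,\bot)=1/4$. For a policy that may halt, sums over $h$ run through the halting step. Let
$$U(\pi)=\mathbb E_\pi\sum_h\Gamma_h(s_h,a_h).$$
When such a policy is deployed, it replaces halting by playing a fixed action until the end. This changes its cost vector by at most $H\Pr_\pi(\text{halt})\le4HU(\pi)$ in norm.

**Planning.** The root accounts for the uncertainty penalty. Every other node estimates only the change from its parent.

> **Algorithm 1: Incremental pessimistic planning at node $v$.**
>
> Set $V^v_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. If $v$ is the root, define on $\mathcal S\times\mathcal A$
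> $$Q^v_h=\beta H\Gamma_h+\big(\mathrm{Reg}_{\mathcal B^{\rm pl}_{v,h}}[\boldsymbol 0,V^v_{h+1};\beta H/4]\big)_+.$$
> 2. If $v$ has parent $p$, define on $\mathcal S\times\mathcal A$
> $$Q^v_h=Q^p_h+\mathrm{Reg}_{\mathcal B^{\rm pl}_{v,h}}\big[\boldsymbol\theta_v-\boldsymbol\theta_p,\ V^v_{h+1}-V^p_{h+1};\ (H-h+1)\ell r_v\big].$$
> 3. Set $Q^v_h(s,\bot)=\beta H/4$ and $V^v_h(s)=\min_{a\in\mathcal A\cup\{\bot\}}Q^v_h(s,a)$.

**Evaluation.** An internal node $v$ estimates $\boldsymbol V^{\pi^k}$ for each leaf $k$ below it, one coordinate at a time. For coordinate $i$, let $\boldsymbol e_i$ be the standard basis vector, put $Z_{H+1}=0$, and compute
$$Z_h(s)=\mathrm{Reg}_{\mathcal B^{\rm ev}_{v,h}}[D\boldsymbol e_i,Z_{h+1};H-h+1]\big(s,\pi^k_h(s)\big).\tag{5}$$
Here $Z_h(s)=0$ if $\pi^k_h(s)=\bot$. The $i$-th coordinate of the estimate $\widehat{\boldsymbol V}^{v,k}$ is $Z_1(\underline s)$.

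**Dual iteration.** Each node receives a dual variable and a convex potential. It returns weights on its leaves and an estimate of their weighted gradient sum.

> **Algorithm 2: PETRI.**
>
> **function** $\mathrm{Solve}(v,\boldsymbol\theta_v,\psi)$
>
> 1. Run Algorithm 1 at $v$.
> 2. If $v$ is a leaf $k$, let $\pi^k$ be greedy for $Q^k$ and compute $\boldsymbol y_k$ by (2). Return the weight $w_k=r_v$ and the vector $\boldsymbol 0$.
> 3. Set $\Phi=\psi+\omega$ and $(w',\boldsymbol x')\leftarrow\mathrm{Solve}(\text{left child},\boldsymbol\theta_v,\Phi)$.
> 4. Set $\psi''(\boldsymbol z)=\Phi(\boldsymbol x'+\boldsymbol z)-\Phi(\boldsymbol x')-\langle\nabla\Phi(\boldsymbol x'),\boldsymbol z\rangle$.
> 5. Set $(w'',\boldsymbol x'')\leftarrow\mathrm{Solve}(\text{right child},\boldsymbol\theta_v+\nabla\Phi(\boldsymbol x'),\psi'')$.
> 6. Let $w=(w',w'')$ and compute $\widetilde{\boldsymbol x}=\sum_kw_k(\widehat{\boldsymbol V}^{v,k}-\boldsymbol y_k)/H$ using (5).
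> 7. Let $\sigma=r_v/\max\{r_v,\|\widetilde{\boldsymbol x}\|\}$ and return $(\sigma w,\sigma\widetilde{\boldsymbol x})$.
>
> **Output.** Call $\mathrm{Solve}(\text{root},\boldsymbol 0,\omega)$ and normalize the returned weights to probabilities $\bar w_k$. Output the policy $\widehat\pi$ that deploys $\pi^k$ with probability $\bar w_k$, and the certificate
> $$\widehat F=\sum_k\bar w_k\big[V^k_1(\underline s)+f(\boldsymbol y_k)-\langle\boldsymbol\theta_k,\boldsymbol y_k\rangle\big].$$

For $q=2$, line 5 at depth $j$ is the gradient step $\boldsymbol\theta_v+(j+2)\boldsymbol x'$. Line 7 shrinks the weights of any block whose gradient sum would cause a long step. The analysis shows that such a block gains enough potential to pay for the weight it loses.

The algorithm makes $O(DHK\log K)$ oracle calls and solves $K$ problems of the form (2).

### 3.3 Piecewise linear CMOMDPs

**Definition 2 (Piecewise linear CMOMDP).** *Suppose the following are known: a partition of $\mathcal S\times\mathcal A$ into $M$ cells, features $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\varphi\|_2\le1$, constants $0\le b\le B$, and arbitrary functions $\boldsymbol c^0_h:\mathcal S\times\mathcal A\to\mathbb R^D$. The model is piecewise linear if, for every step, cell and query, some $u\in\mathbb R^d$ with $\|u\|_2\le B$ satisfies*
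$$\big|\mathbb B_h[\boldsymbol\vartheta,Z]-\langle\boldsymbol\vartheta,\boldsymbol c^0_h\rangle-\varphi^\top u\big|\le b\quad\text{on that cell}.$$

The known part $\boldsymbol c_h^0$ of the costs has no structure, so the scalarized value functions can form a very large class. As the oracle, we use ridge regression in each cell (Appendix D).

## 4 Theoretical results

### 4.1 Results for general CMOMDPs

Throughout this subsection, Assumption 1 holds and every batch has a single-query $\xi$-uncertainty quantifier. We use three lemmas, proved in Appendices A and B. The first is deterministic and does not require the policies $\pi^k$ to be near-optimal.

**Lemma 1 (Slow dual iteration).** *Every node $v$ with parent $p$ satisfies $\|\boldsymbol\theta_v-\boldsymbol\theta_p\|_*\le\ell r_v$. Suppose further that numbers $e_k\ge2K^{-1/2}$ satisfy*
$$\|\widehat{\boldsymbol V}^{v,k}-\boldsymbol V^{\pi^k}\|\le He_k/r_v\tag{6}$$
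*for each internal node $v$ and each leaf $k$ below it. Then*
$$\Big\|\sum_k\bar w_k\boldsymbol G_k\Big\|\le\sum_k\bar w_k\big[\langle\boldsymbol\theta_k,\boldsymbol G_k\rangle+(4m\ell+2)e_k\big].$$

Say that an oracle call *fails* if (1) is false for its query. Let $\mathcal E$ be the event that both of the following hold:

- No planning call fails.
- For each pair $(v,k)$, at most a fraction $K^{-q/2}$ of the coordinates have a failing call in (5).

**Lemma 2 (Evaluation).** *We have $\Pr(\mathcal E)\ge1-2HK^{q+1}\xi$. On $\mathcal E$, inequality (6) holds with $e_k=U(\pi^k)+H\zeta+2K^{-1/2}$.*

**Lemma 3 (Pessimism).** *On $\mathcal E$, every leaf $k$ and every policy $\pi$ satisfy*
$$\langle\boldsymbol\theta_k,\boldsymbol V^{\pi^k}\rangle+\frac{\beta H}2\big(U(\pi^k)-H\zeta\big)\ \le\ V^k_1(\underline s)\ \le\ \langle\boldsymbol\theta_k,\boldsymbol V^\pi\rangle+\frac{\beta H}2\big(3U(\pi)+H\zeta\big).$$

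**Theorem 1 (General CMOMDPs).** *Fix a convex function $f$ that is $1$-Lipschitz in $\|\cdot\|_{(q)}$. Suppose Assumption 1 holds and every batch has a single-query quantifier with $\xi=\delta/(2HK^{q+1})$. With $\beta=8(q-1)\log_2^2(2K)$ and $\Gamma_h,\zeta$ as in (4), define*
$$\epsilon_K=\beta H\big(K^{-1/2}+H\zeta\big),\qquad \mathrm{IntUncert}^\pi=2\beta H\sum_{h=1}^H\mathbb E_\pi[\Gamma_h(s_h,a_h)].$$
*With probability at least $1-\delta$, simultaneously for all policies $\pi$,*
$$f(\boldsymbol V^{\widehat\pi})-\epsilon_K\ \le\ \widehat F\ \le\ f(\boldsymbol V^\pi)+\epsilon_K+\mathrm{IntUncert}^\pi.\tag{7}$$
*In particular, $f(\boldsymbol V^{\widehat\pi})-f(\boldsymbol V^\pi)\le\mathrm{Err}(\pi):=2\epsilon_K+\mathrm{IntUncert}^\pi$.*

*Proof of Theorem 1.* We work on $\mathcal E$, which has probability at least $1-\delta$.

*Step 1: the certificate is small.* By (2),
$$f(\boldsymbol y_k)-\langle\boldsymbol\theta_k,\boldsymbol y_k\rangle\le f(\boldsymbol V^\pi)-\langle\boldsymbol\theta_k,\boldsymbol V^\pi\rangle.$$
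Adding the upper bound of Lemma 3 and averaging over $k$ gives the right inequality in (7).

*Step 2: the certificate is valid.* Deployment changes the mixture's cost vector by at most $4H\sum_k\bar w_kU(\pi^k)\le4H\sum_k\bar w_ke_k$. Combining this with (3) and Lemmas 1 and 2,
$$f(\boldsymbol V^{\widehat\pi})\le\sum_k\bar w_k\Big[f(\boldsymbol y_k)-\langle\boldsymbol\theta_k,\boldsymbol y_k\rangle+\langle\boldsymbol\theta_k,\boldsymbol V^{\pi^k}\rangle+(4m\ell+6)He_k\Big].$$
Since $\ell\ge2$, we have $4m\ell+6\le\beta/2$. The lower bound of Lemma 3 gives
$$\langle\boldsymbol\theta_k,\boldsymbol V^{\pi^k}\rangle+\frac{\beta H}2e_k\le V^k_1(\underline s)+\beta H^2\zeta+\beta HK^{-1/2}.$$
Hence $f(\boldsymbol V^{\widehat\pi})\le\widehat F+\epsilon_K$. □

**Comparison with one objective.** Take $K\le n$ and $\zeta=0$. Suppose a step-$h$ batch of size $n'\le n$ has error bars at most $\sqrt{n/n'}\,\overline\Gamma_h$. This is the case for rates $(n')^{-a}$ with $a\le1/2$. Since $\lfloor nr_v^2\rfloor\ge nr_v^2/2$, definition (4) gives $\Gamma_h\le\sqrt2\,\overline\Gamma_h$.

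With $n$ transitions per step, the single-objective bound of Jin et al. (2021) is $2H\sum_h\mathbb E_\pi\overline\Gamma_h$. Theorem 1 matches it up to the factor $\sqrt2\beta$ and the optimization error. For $q=2$, neither $\beta$ nor $\xi$ depends on $D$, $\mathcal S$ or $\mathcal A$. For the maximum norm, $\beta$ and $\log(1/\xi)$ each grow by a factor $O(\log D)$.

**Learners without error bars.** Suppose the transitions are independent, with step-$h$ pairs drawn from $\mu_h$. Suppose every policy's visitation law has density at most $\varsigma$ with respect to $\mu_h$. Consider any learner whose $L^2(\mu_h)$ error on a fixed query, from $n'\le n$ samples, is at most $\varepsilon\sqrt{n/n'}$ with probability $1-\xi$. For $K\le n$, Theorem 1 applies with $\Gamma_h=0$ and $\zeta\le\sqrt{2\varsigma}\,\varepsilon$. No bound on the learner's capacity is required.

**Corollary 1 (Suboptimality and constraint violation).** *Assume the data and oracle conditions of Theorem 1.*

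*(a) Suppose a known $\rho>0$ satisfies $\mathrm{SubOpt}(\pi)\ge-\frac\rho2\mathrm{Violation}(\pi)$ for every $\pi$. Run PETRI with $f=(g+\rho\operatorname{dist}(\cdot,\mathcal W^*))/(1+\rho)$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\widehat\pi)\le(1+\rho)\mathrm{Err}(\pi^*),\qquad \mathrm{Violation}(\widehat\pi)\le\frac{2(1+\rho)}\rho\mathrm{Err}(\pi^*).$$

*(b) Alternatively, fix a tolerance $\eta>0$. At most $2H/\eta+2$ runs of PETRI on the same data produce $\widehat\pi$ with the following property. With probability at least $1-(2H/\eta+2)\delta$, for every feasible $\pi$ with $\mathrm{Err}(\pi)\le\eta$,*
$$g(\boldsymbol V^{\widehat\pi})\le g(\boldsymbol V^\pi)+3\eta,\qquad \mathrm{Violation}(\widehat\pi)\le2\eta.$$

The proof is in Appendix C. The exact-penalty hypothesis in (a) is the consequence of the geometric Slater condition used by Wu et al. (2021, Lemma 4). Part (b) allows equality constraints and targets with empty interior.

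### 4.2 Results for piecewise linear CMOMDPs

**Theorem 2 (Single-policy coverage).** *Consider a piecewise linear CMOMDP and $N\ge2H$ i.i.d. trajectories with step-$h$ visitation law $\mu_h$. Run PETRI with the ridge oracle and $m=\lceil\log_2N\rceil$. With probability at least $1-2\delta$, inequality (7) holds, and every $\pi$ whose visitation laws have density at most $\varsigma$ with respect to the $\mu_h$ satisfies*
$$\mathrm{Err}(\pi)\le\widetilde O\bigg(H^2\sqrt\varsigma\,\Big[b\sqrt d+(B+\sqrt d)\sqrt{\frac{MdH}N}\Big]\bigg).$$
*The hidden factor is polynomial in $q$ and $\log(NHMd/\delta)$.*

Appendix D proves the theorem and verifies the following two cases. In both, each mean cost is an arbitrary known function plus an unknown part.

**Linear dynamics.** As in linear MDPs (Jin et al., 2020), suppose that $\mathbb B_h[\boldsymbol 0,Z]$ for all $\|Z\|_\infty\le1$, and the unknown part of each cost, have the form $\varphi^\top u$ with $\|u\|_2\le\sqrt d$. Then
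$$\mathrm{Err}(\pi)=\widetilde O\big(dH^{5/2}\sqrt{\varsigma/N}\big).$$

**Hölder dynamics.** Let $\mathcal S=[0,1]^p$, $\alpha>0$ and $L\ge1$. Suppose that for each action, the same functions have $\alpha$-Hölder norm at most $L$ in the state. For $N\ge2H|\mathcal A|$, with constants depending on $\alpha,p,L$,
$$\mathrm{Err}(\pi)=\widetilde O\Big(H^2\sqrt\varsigma\,(H|\mathcal A|/N)^{\alpha/(2\alpha+p)}\Big).\tag{8}$$

Both classes allow an arbitrary next-state law that ignores $(s,a)$. On a continuous state space, their kernels therefore cannot be estimated in total variation at any uniform rate.

The next result shows that Theorem 1 cannot be obtained by making the planner accurate for all dual variables.

**Theorem 3 (All scalarizations are harder than any one problem).** *There are absolute constants $c,D_0>0$ such that, for every even $D\ge D_0$ and every $N\ge4$, there is a family of CMOMDPs with $H=2$, known costs and a fixed behavior policy for which the following hold with $N$ i.i.d. trajectories.*

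*(a) Let a learner output a policy $\pi_{\boldsymbol\theta}$ for every $\|\boldsymbol\theta\|_{(2)}\le1$. On some member of the family, with probability at least $1/2$,*
$$\sup_{\|\boldsymbol\theta\|_{(2)}\le1}\Big(\langle\boldsymbol\theta,\boldsymbol V^{\pi_{\boldsymbol\theta}}\rangle-\min_\pi\langle\boldsymbol\theta,\boldsymbol V^\pi\rangle\Big)\ge c\min\{1,\sqrt{D/N}\}.$$

*(b) On every member, for each fixed convex $f$ that is $1$-Lipschitz in $\|\cdot\|_{(2)}$, PETRI minimizes $f$ to error $N^{-1/2}\operatorname{polylog}(N/\delta)$ with probability at least $1-2\delta$.*

Finally, the upper bounds have matching obstructions already for one objective.

**Theorem 4 (Tightness).** *Let $D=1$, let $g$ be the identity, and impose no constraint.*

*(a) For $H\ge2$ and $0<\gamma\le1/H$, there are two models with a common oracle that is valid with $\Gamma_{\mathcal B}=2\gamma$ and $\zeta_{\mathcal B}=0$. Any algorithm that accesses the data only through this oracle has expected suboptimality at least $\gamma H^2/16=\mathrm{IntUncert}^{\pi^*}/(64\beta)$ on one of them.*

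*(b) In the Hölder class with $H=|\mathcal A|=\varsigma=2$, every algorithm has worst-case expected suboptimality at least $cN^{-\alpha/(2\alpha+p)}$, where $c>0$ depends only on $\alpha$ and $p$.*

Theorems 3 and 4 are proved in Appendix E.

## 5 Conclusion

For non-adaptive data, offline constrained multi-objective RL with convex Lipschitz preferences reduces to scalar regression on fixed targets. For regression rates no faster than the parametric rate, the overhead is polylogarithmic. In the normalized Euclidean norm it is independent of the number of objectives. This holds even when the model, and the family of all scalarizations, cannot be learned at that accuracy. We leave open whether the factor $\log^2K$ can be removed, and whether single-policy coverage suffices when the oracle gives no pointwise error bars.

## A Proof of Lemma 1

**Movement.** By induction down the tree, the potential $\psi$ received at depth $j$ is convex and $(j+1)(q-1)$-smooth, with $\psi(\boldsymbol 0)=0$ and $\nabla\psi(\boldsymbol 0)=\boldsymbol 0$. Hence at each internal node, $\Phi$ is convex, $\Phi(\boldsymbol 0)=0$, and
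$$\|\nabla\Phi(\boldsymbol z)\|_*\le\ell\|\boldsymbol z\|\quad\text{for all }\boldsymbol z.\tag{9}$$
By construction, every node $v$ returns positive weights and a vector of norm at most $r_v$. A left child inherits its parent's dual variable. A right child adds $\nabla\Phi(\boldsymbol x')$, where $\boldsymbol x'$ is returned by its sibling. Thus (9) proves the first claim.

**An invariant.** For weights $w$ on the leaves below $v$, define the linear functions
$$\boldsymbol G(w)=\sum_kw_k\boldsymbol G_k,\qquad e(w)=\sum_kw_ke_k,\qquad S_v(w)=\sum_kw_k\langle\boldsymbol\theta_k-\boldsymbol\theta_v,\boldsymbol G_k\rangle.$$
Let $a_j=1+4(m-j)\ell$. We claim that if $v$ has depth $j$, receives $\psi$ and returns $(w,\boldsymbol x)$, then
$$\|\boldsymbol x-\boldsymbol G(w)\|\le e(w)/r_v,\tag{10}$$
$$S_v(w)+a_je(w)\ge\psi(\boldsymbol x)+r_v^2/2.\tag{11}$$

At a leaf, $w_k=r_v=K^{-1/2}$ and $\boldsymbol x=\boldsymbol 0$. Since $\|\boldsymbol G_k\|\le2$, we have $\|\boldsymbol G(w)\|\le2r_v\le e_k=e(w)/r_v$. Also $S_v(w)=0$ and $e(w)\ge2r_v^2$. Both claims follow.

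Now let $v$ be internal and write $r=r_v$. We use the notation of Algorithm 2, so $w=(w',w'')$ denotes the weights before rescaling. By (6), $\|\widetilde{\boldsymbol x}-\boldsymbol G(w)\|\le e(w)/r$. Multiplying by $\sigma$ proves (10) for the returned pair.

Let $v',v''$ be the children, which have radius $r/\sqrt2$. The induction hypothesis gives
$$S_{v'}(w')+a_{j+1}e(w')\ge\Phi(\boldsymbol x')+r^2/4,$$
$$S_{v''}(w'')+a_{j+1}e(w'')\ge\Phi(\boldsymbol x'+\boldsymbol x'')-\Phi(\boldsymbol x')-\langle\nabla\Phi(\boldsymbol x'),\boldsymbol x''\rangle+r^2/4.$$
The definition of the children's dual variables gives
$$S_v(w)=S_{v'}(w')+S_{v''}(w'')+\langle\nabla\Phi(\boldsymbol x'),\boldsymbol G(w'')\rangle.$$
By (9) and (10), $|\langle\nabla\Phi(\boldsymbol x'),\boldsymbol G(w'')-\boldsymbol x''\rangle|\le\ell\,e(w'')$. Adding these relations yields
$$S_v(w)+(a_{j+1}+\ell)e(w)\ge\Phi(\boldsymbol x'+\boldsymbol x'')+r^2/2.\tag{12}$$

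It remains to account for rescaling. Put $\boldsymbol x=\sigma\widetilde{\boldsymbol x}$ and $\boldsymbol z=\boldsymbol x'+\boldsymbol x''$. Comparing both $\boldsymbol z$ and $\widetilde{\boldsymbol x}$ with $\boldsymbol G(w)$ gives
$$\|\boldsymbol z-\widetilde{\boldsymbol x}\|\le(\sqrt2+1)e(w)/r\le3e(w)/r.$$
Using convexity, $\Phi(\boldsymbol 0)=0$, inequality (9) and $\|\boldsymbol x\|\le r$,
$$\sigma\Phi(\boldsymbol z)\ge\Phi(\sigma\boldsymbol z)\ge\Phi(\boldsymbol x)-\|\nabla\Phi(\boldsymbol x)\|_*\,\sigma\|\boldsymbol z-\widetilde{\boldsymbol x}\|\ge\Phi(\boldsymbol x)-3\ell\,e(\sigma w).$$
Multiplying (12) by $\sigma$ therefore gives
$$S_v(\sigma w)+a_je(\sigma w)\ge\psi(\boldsymbol x)+\tfrac12\|\boldsymbol x\|^2+\tfrac12\sigma r^2.$$
Either $\sigma=1$ or $\|\boldsymbol x\|=r$. In both cases the last two terms sum to at least $r^2/2$, which proves (11).

**The root.** Here $\boldsymbol\theta_v=\boldsymbol 0$, $\psi=\omega$ and $r_v=1$. By (11) and (10),
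$$\sum_kw_k\langle\boldsymbol\theta_k,\boldsymbol G_k\rangle+a_0e(w)\ge\frac{\|\boldsymbol x\|^2+1}2\ge\|\boldsymbol x\|\ge\|\boldsymbol G(w)\|-e(w).$$
Dividing by $\sum_kw_k>0$ completes the proof. □

## B Proofs of Lemmas 2 and 3

We first check that every oracle call is a valid query after scaling, whether or not $\mathcal E$ holds.

- At the root, $0\le V^v_h\le\beta H/4$ because of the halting action.
- At any other node, suppose $\|V^v_{h+1}-V^p_{h+1}\|_\infty\le(H-h)\ell r_v$. Lemma 1 then shows that the scale at step $h$ is admissible. The output lies within that scale, so $\|V^v_h-V^p_h\|_\infty\le(H-h+1)\ell r_v$. Backward induction applies.
- In (5), we have $\|D\boldsymbol e_i\|_{(1)}=1$ and $\|Z_{h+1}\|_\infty\le H-h$.

Inequality (1) also applies to a halting policy, if the integrand is set to zero from the halting step onward. Indeed, the resulting expectation is at most the one for its deployed version.

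*Proof of Lemma 2.* The query sent to $\mathcal B^{\rm pl}_{v,h}$ is determined before the outcomes of that batch are read. The policies below $v$ are determined before any evaluation batch of $v$ is read. Given these policies, a query sent to $\mathcal B^{\rm ev}_{v,h}$ uses only the evaluation batches of later steps.

Thus every query is a function of the penalties and of other batches. Condition on the design and on those batches. By Assumption 1 and Definition 1, each call fails with probability at most $\xi$. In the unconditional variant of Definition 1, we condition only on the other batches.

There are fewer than $2KH$ planning calls. For each of the $mK$ pairs $(v,k)$, the expected fraction of coordinates with a failing call is at most $H\xi$. Markov's inequality and a union bound give
$$\Pr(\mathcal E^c)\le2KH\xi+mK^{1+q/2}H\xi\le2HK^{q+1}\xi,$$
where we used $m+2\le2K$ and $q\ge2$.

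Fix $(v,k)$ and a coordinate $i$. Telescoping (5) along a trajectory of $\pi^k$ shows that $Z_1(\underline s)-V_i^{\pi^k}$ is the expected sum of the regression errors before halting. If none of these calls fails, (1) and (4) give
$$|Z_1(\underline s)-V^{\pi^k}_i|\le H\big(U(\pi^k)+H\zeta\big)/r_v.$$
Every other coordinate has error at most $2H$. On $\mathcal E$, those coordinates contribute at most $2H(K^{-q/2})^{1/q}=2HK^{-1/2}$ to the norm. The triangle inequality and $r_v\le1$ prove (6). □

*Proof of Lemma 3.* Fix a leaf $k$. On $\mathcal S\times\mathcal A$, define
$$\iota_h=Q^k_h-\beta H\Gamma_h-\mathbb B_h[\boldsymbol\theta_k,V^k_{h+1}],$$
and set $\iota_h(s,\bot)=0$.

The backup is linear in $(\boldsymbol\vartheta,Z)$, and the root's dual variable is zero. Hence $\iota_h$ is the sum of the regression errors at the $m+1$ nodes from the root to $k$. Taking the positive part at the root cannot increase the error, since the true backup there is nonnegative.

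The root uses scale $\beta H/4$, and each other node uses scale at most $H\ell r_v$. On $\mathcal E$, every policy $\pi$, halting or not, therefore satisfies
$$\mathbb E_\pi\sum_h|\iota_h(s_h,a_h)|\le\Big(\frac{\beta H}4+mH\ell\Big)\big(U(\pi)+H\zeta\big)\le\frac{\beta H}2\big(U(\pi)+H\zeta\big).\tag{13}$$

Recall that $Q_h^k(s,\bot)=\beta H\Gamma_h(s,\bot)$. Telescoping the values along a trajectory gives
$$V^k_1(\underline s)=\langle\boldsymbol\theta_k,\boldsymbol V^\pi\rangle+\beta HU(\pi)+\mathbb E_\pi\sum_h\iota_h(s_h,a_h)-\mathbb E_\pi\sum_h\big[Q^k_h(s_h,a_h)-V^k_h(s_h)\big].$$
The last sum is nonnegative for every $\pi$ and is zero for $\pi^k$. Together with (13), these two facts give the upper and lower bounds, respectively. □

## C Proof of Corollary 1

For (a), Theorem 1 gives
$$\mathrm{SubOpt}(\widehat\pi)+\rho\,\mathrm{Violation}(\widehat\pi)\le(1+\rho)\mathrm{Err}(\pi^*).$$
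The left side is at least $\mathrm{SubOpt}(\widehat\pi)$. By hypothesis it is also at least $\frac\rho2\mathrm{Violation}(\widehat\pi)$.

For (b), let $\tau$ range over the multiples of $\eta$ in $[g(\boldsymbol 0)-H,\ g(\boldsymbol 0)+H+\eta]$. Run PETRI on each of the convex $1$-Lipschitz functions
$$f_\tau=\max\{g-\tau,\ \operatorname{dist}(\cdot,\mathcal W^*)\}.$$
Return the policy for the smallest $\tau$ whose certificate is at most $\eta$, or an arbitrary policy if there is none. By a union bound, (7) holds in all runs with the stated probability.

Let $\pi$ be feasible with $\mathrm{Err}(\pi)\le\eta$. The grid contains some $\tau'\in[g(\boldsymbol V^\pi),g(\boldsymbol V^\pi)+\eta)$, and $f_{\tau'}(\boldsymbol V^\pi)=0$. The certificate for $\tau'$ is at most $\eta$, so the selected level satisfies $\tau\le\tau'$. By (7), the selected policy has $f_\tau(\boldsymbol V^{\widehat\pi})\le\eta+\epsilon_K\le2\eta$. Both conclusions follow. □

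## D Proof of Theorem 2

Keep one transition per trajectory as in Section 2.2, and set $n=\lfloor N/H\rfloor/(2m+2)$.

**The oracle.** Fix a batch and a cell. Let $x_1,\dots,x_t$ be the batch's state-action pairs in that cell. Put $\varphi_i=\varphi(x_i)$ and $\Lambda=I+\sum_i\varphi_i\varphi_i^\top$. For a query, let
$$Y_i=\langle\boldsymbol\vartheta,\boldsymbol c_i-\boldsymbol c_h^0(x_i)\rangle+Z(s_i'),\qquad \widehat u=\Lambda^{-1}\sum_i\varphi_iY_i.$$
On this cell, the oracle returns $\langle\boldsymbol\vartheta,\boldsymbol c^0_h\rangle+\varphi^\top\widehat u$, clipped to $[-1,1]$.

Write $Y_i=\varphi_i^\top u+b_i+\varepsilon_i$ with $|b_i|\le b$. Given the design, the $\varepsilon_i$ are independent and centered, and each lies in an interval of length $2$. We have
$$\widehat u-u=\Lambda^{-1}\Big(\sum_i\varphi_i(b_i+\varepsilon_i)-u\Big).$$
The deterministic terms satisfy $\|u\|_{\Lambda^{-1}}\le B$ and $\|\sum_i\varphi_ib_i\|_{\Lambda^{-1}}\le b\sqrt t$.

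Since $\sum_i\|\varphi_i\|^2_{\Lambda^{-1}}\le d$, the variable $\|\sum_i\varphi_i\varepsilon_i\|_{\Lambda^{-1}}$ has mean at most $\sqrt d$. Changing $\varepsilon_i$ changes it by at most $2\|\varphi_i\|_{\Lambda^{-1}}$. McDiarmid's inequality and a union bound over cells show that Definition 1 holds with $\zeta_{\mathcal B}=0$ and
$$\Gamma_{\mathcal B}(x)=b+(\kappa+b\sqrt t)\,\|\varphi(x)\|_{\Lambda^{-1}},\qquad \kappa=B+\sqrt d+\sqrt{2d\log(M/\xi)}.$$

**The design.** Let $\lambda=\lceil8\log(4KHM(d+1)/\delta)\rceil$. For a cell $X$ at step $h$, put $\Sigma_X=\mathbb E_{\mu_h}[\mathbf 1_X\varphi\varphi^\top]$. Consider a batch of size $n_v=\lfloor nr_v^2\rfloor$.

We use the following matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norms at most $1/\lambda$ and their sum has mean $I$, then the sum dominates $I/2$ with probability at least $1-de^{-\lambda/8}$.

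Let $A=n_v\Sigma_X+\lambda I$. Apply the bound to the $n_v$ sampled matrices $A^{-1/2}\mathbf 1_X\varphi\varphi^\top A^{-1/2}$, together with $\lambda$ deterministic copies of $A^{-1}$. Using $\Sigma_X\preceq I$ and $\lambda\ge2$, we obtain
$$\lambda\Lambda\succeq\tfrac12(n_v\Sigma_X+\lambda I)\succeq\tfrac12\big((n_v+1)\Sigma_X+I\big)\succeq\tfrac12r_v^2(n\Sigma_X+I).$$
The scalar Chernoff bound gives $t\le2n\mu_h(X)+\lambda$ except with probability $e^{-\lambda}$.

There are at most $4KHM$ pairs of a batch and a cell. Thus, with probability at least $1-\delta$, for all $h$, all $X$ and all $x\in X$,
$$\Gamma_h(x)\le b+\sqrt{2\lambda}\,\Big(\kappa+b\sqrt\lambda+b\sqrt{2n\mu_h(X)}\Big)\|\varphi(x)\|_{(n\Sigma_X+I)^{-1}}.\tag{14}$$

**The rate.** For each cell,
$$\mathbb E_{\mu_h}\big[\mathbf 1_X\|\varphi\|^2_{(n\Sigma_X+I)^{-1}}\big]=\operatorname{tr}\big(\Sigma_X(n\Sigma_X+I)^{-1}\big)\le d/n.$$
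The triangle inequality in $L^2(\mu_h)$ then gives
$$\|\Gamma_h\|_{L^2(\mu_h)}\le b+\sqrt{2\lambda}\,\Big[(\kappa+b\sqrt\lambda)\sqrt{Md/n}+b\sqrt{2d}\Big].$$
Finally, $\mathbb E_\pi\Gamma_h\le\sqrt\varsigma\,\|\Gamma_h\|_{L^2(\mu_h)}$. Theorem 1 completes the proof, since $b\le B$, $K\ge N$ and $n\ge N/(4H(m+1))$. □

**The two cases.** Linear dynamics satisfy Definition 2 with $M=1$, $b=0$ and $B=\sqrt d$.

For Hölder dynamics, split $[0,1]^p$ into $J^p$ equal cubes and use one cell per cube and action. As features, take the monomials of degree below $\alpha$ in coordinates rescaled to the cube, normalized so that $\|\varphi\|_2\le1$. For each query, $\mathbb B_h[\boldsymbol\vartheta,Z]-\langle\boldsymbol\vartheta,\boldsymbol c^0_h\rangle$ has Hölder norm at most $L$. Taylor's theorem gives $d,B=O(1)$ and $b=O(J^{-\alpha})$, with $M=|\mathcal A|J^p$. Choosing $J=\lceil(N/(H|\mathcal A|))^{1/(2\alpha+p)}\rceil$ gives (8).

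## E Proofs of the lower bounds

We use two standard facts (Tsybakov, 2009, Chapter 2). A test between equally likely laws $P$ and $Q$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|Q)}$, and $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$. Also, for $0\le\Delta\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\Delta)\,\|\,\mathrm{Ber}(\tfrac12-\Delta)\big)=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.\tag{15}$$

### E.1 Proof of Theorem 3

**Construction.** Let $T=\lfloor e^{D/32}\rfloor$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm1\}^{D/2}$ have dot product above $D/4$ with probability at most $e^{-D/16}$. A union bound gives $z_1,\dots,z_T\in\{\pm1\}^{D/2}$ with $z_i^\top z_j\le D/4$ for $i\ne j$. Set
$$\Delta=\min\Big\{\tfrac14,\ \sqrt{\log(T/4)/(16N)}\Big\}.$$

The actions are $0,1,\dots,T$, and the states at step 2 are the subsets of $\{1,\dots,T\}$. Models are indexed by $\tau\in\{\pm1\}^T$.

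- At step 1 the cost is zero. After action $0$, the next state contains each $i$ independently with probability $\frac12+\tau_i\Delta$. After any other action, this probability is $\frac12-\tau_i\Delta$.
- At step 2, action $j$ in state $s$ costs $(-z_j,\frac12\mathbf 1)$ if $j\in s$, and zero otherwise. The process then moves to a fixed state.

The behavior policy chooses uniformly between actions $0$ and $1$, and then plays $0$.

**Part (a).** Let $\boldsymbol\theta_i=(z_i,\mathbf 1)$, which has norm one. At step 2, its scalar cost is $-1/4$ for action $i$ when $i\in s$, and is nonnegative in all other cases. The optimal remaining cost is therefore $-\frac14\mathbf 1\{i\in s\}$. Hence action $0$ is optimal at step 1 exactly when $\tau_i=1$, and a wrong first action loses at least $\Delta/2$.

Guess $\widehat\tau_i=1$ if $\pi_{\boldsymbol\theta_i}$ starts with action $0$ with probability at least $1/2$, and $\widehat\tau_i=-1$ otherwise. If $\widehat\tau_i\ne\tau_i$, that policy has suboptimality at least $\Delta/4$.

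Draw $\tau$ uniformly. In every trajectory that starts with action $1$, flip all membership bits. The data then consist of $N$ independent $\mathrm{Ber}(\frac12+\tau_i\Delta)$ bits for each $i$, together with actions independent of these bits and of $\tau$. The $T$ testing problems are independent. By (15), each has Bayes error at least $\frac14e^{-16N\Delta^2}\ge1/T$.

The probability of guessing all signs correctly is thus at most $(1-1/T)^T\le1/e$. So for some $\tau$, some $\pi_{\boldsymbol\theta_i}$ has suboptimality at least $\Delta/4$ with probability at least $1/2$. For large $D$ we have $\log(T/4)\ge D/64$, which proves (a).

**Part (b).** The backup at step 2 is known, so $\Gamma_2=0$. At step 1, use the two cells $\{a=0\}$ and $\{a\ne0\}$, with $\varphi=1$, $B=1$ and $b=0$. Each cell has probability $1/2$. Inequality (14) gives $\Gamma_1\le N^{-1/2}\operatorname{polylog}(N/\delta)$ everywhere, with probability at least $1-\delta$. Theorem 1 with $q=2$ and $m=\lceil\log_2N\rceil$ proves (b). □

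### E.2 Proof of Theorem 4

**Part (a).** The first action selects one of two zero-cost chains, and later actions have no effect. In each of the two models, a different chain leaks. At each transition, including the first, the leaking chain falls with probability $\gamma$ into an absorbing state of cost $1$ per step.

Let the oracle return the backups of the model in which neither chain leaks. Its error is at most $2\gamma$ in both models, and its answers are identical. In one of the models, the algorithm therefore selects the leaking chain with probability at least $1/2$. The optimal cost is zero, while the leaking chain costs
$$\sum_{h=1}^H\big(1-(1-\gamma)^{h-1}\big)\ge\sum_{h=1}^H\frac{(h-1)\gamma}2\ge\frac{\gamma H^2}8.$$
Since $\mathrm{IntUncert}^{\pi^*}=4\beta\gamma H^2$, the claim follows.

**Part (b).** We use Assouad's method. Every transition is uniform on $[0,1]^p$, the first cost is zero, and the behavior policy is uniform over two actions. Every policy then has density ratio at most $2$.

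Split $[0,1]^p$ into $J^p$ cubes, with $J=\lceil N^{1/(2\alpha+p)}\rceil$. Let $\chi_j$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside cube $j$. Its integral is $c_0J^{-p}$ for a constant $c_0>0$.

At step 2, action $0$ costs zero. Action $1$ has cost in $\{\pm1\}$ with mean $\Delta\sum_j\tau_j\chi_j(s)$, where $\tau_j\in\{\pm1\}$ and $\Delta=c_1J^{-\alpha}$. For a small enough $c_1\le1/4$, depending on $\alpha$ and $p$, this mean has Hölder norm at most $1$.

The suboptimality of any policy is a sum of nonnegative contributions from the cubes. For a fixed policy, the contributions of cube $j$ under $\tau_j=1$ and $\tau_j=-1$ add up to $c_0\Delta J^{-p}$.

By (15), two models that differ only in $\tau_j$ have data laws with divergence at most $4N\Delta^2J^{-p}\le1/4$. Their total variation distance is therefore at most $1/2$. Under uniform signs, each cube contributes at least $c_0\Delta J^{-p}/4$ in expectation. Summing over cubes gives $c_0\Delta/4\ge cN^{-\alpha/(2\alpha+p)}$. □
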